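# A Logarithmic Smoothing Threshold for the Doubly Smoothed Away-Step Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly smoothed away-step Frank–Wolfe method of Anonymous (2027) treats $L$-smooth minimax problems over polytopes with one linear minimization per set and iteration. Its analysis uses a proximal weight of order $L\kappa$, where $\kappa$ is the ratio of diameter to pyramidal width. We determine the order of the weight that this method needs. Take equal primal and dual weights $r\ge L$, and let $M\ge6$ measure the damping of the stepsize; the original rule has constant $M$.

If $r\gtrsim L(1+\log\kappa/\log M)$, the method retains its nonconvex–concave, convex–concave and Kurdyka–Łojasiewicz rates. In particular, it solves nonconvex–concave problems in $O(\kappa^2\log^2\kappa\cdot\epsilon^{-3})$ iterations from a vertex. If $r\lesssim L\log\kappa/\log M$, then for all averaging parameters and every perturbation $\delta\le L$, there is a bilinear game on two simplices on which the method, started from a suitable atomic decomposition, cycles forever. The smoothing requirement can therefore be reduced exponentially, and no further.

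## 1 Introduction

A simple way to solve a minimax problem over polytopes without projections is to let both players take a joint Frank–Wolfe or away step. The difficulty is that each player's move changes the other's gradient. Gidel et al. (2017) proved linear convergence for strongly convex–strongly concave problems when the curvature exceeds the coupling by a factor of order $\kappa$. This factor is at least of order $\sqrt d$ in dimension $d$ (Deza et al., 2026).

Anonymous (2027), called the *source paper* below, creates the required curvature with proximal terms and obtains an $O(\epsilon^{-3})$ bound for nonconvex–concave problems. The coupling condition reappears in its Proposition 4.1 as
$$r_x\ \ge\ L+8L\,\mathrm{diam}(\mathcal Y)/\mathrm{PWidth}(A).\tag{1}$$
This weight shortens every step and slows both proximal centers. The experiments in that paper use much smaller weights, and its authors regard their bounds as conservative. This raises a question:

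*How much smoothing does the joint away-step update need?*

For the original stepsize rule, the answer is $\Theta(L\log\kappa)$. Existing proofs control the coupling one step at a time, which costs a factor $\kappa$. We control it over windows of all dyadic lengths. Only logarithmically many lengths matter, and each costs a factor $1+O(L/r)$. Our counterexample is a periodic orbit that incurs this loss at every length.

**Table 1.** Smoothing conditions for polytopes with comparable diameters and widths. The last three rows use the source paper's stepsize. The power $\kappa^4$ comes from tracing the constants in its proof.

| Result | Condition | Conclusion |
|---|---|---|
| Gidel et al. (2017) | curvature $\gtrsim L\kappa$ | linear rate, strongly convex–concave |
| Anonymous (2027) | $r_x\asymp L\kappa$ | $O(\kappa^4\epsilon^{-3})$, nonconvex–concave |
| **Theorem 3.2** | $r_x=r_y\asymp L\log\kappa$ | $O(\kappa^2\log^2\kappa\cdot\epsilon^{-3})$, nonconvex–concave |
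| **Corollary 3.3** | $L\le r_x,r_y\lesssim L\log\kappa$ | can cycle on a bilinear game |

**Contributions.** First, we construct cycles for arbitrarily large proximal weights, that is, for arbitrarily weak coupling. They involve no ties and allow any speed of the proximal centers. They start from a prescribed atomic decomposition, an initialization that the source paper permits and uses. Second, we prove convergence under a condition that matches these cycles up to constants, jointly in the weight, the stepsize and $\kappa$. The lower bound concerns this method and is not an oracle lower bound. The exponents of $\epsilon$ are unchanged.

**Related work.** Hammond (1984) observed that Frank–Wolfe with a generalized line search can fail on bilinear problems. With vanishing open-loop steps and no away steps, Frank–Wolfe converges for smooth monotone variational inequalities (Hough, 2026). On polytopes, its error is $O(1/k)$ for affine strongly monotone operators with arbitrary coupling (Harks, 2026). The preprint arXiv:2612.49211 studies the constant in that rate. It also reports a companion result, whose proof I have not seen, in which the dimension-free exponent depends on the conditioning of the operator. These results do not cover gap-adaptive away steps or moving proximal centers.

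Several tools are borrowed. Circulant cycles were used against the heavy-ball method by Goujaud et al. (2023). The dyadic splitting of an area integral comes from Young integration and rough paths (Young, 1936; Lyons, 1998). The outer Lyapunov argument follows Zheng et al. (2023) and the source paper, with the perturbation of Li et al. (2026).

## 2 Problem Setup

We consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$. Here $\mathcal X=\mathrm{conv}(A)$ and $\mathcal Y=\mathrm{conv}(B)$, where $A,B$ are finite sets with at least two points each. Write $\mathcal U=\mathcal X\times\mathcal Y$ and $D=\mathrm{diam}(\mathcal U)$. The symbol $\lesssim$ hides absolute constants.

**Assumption 2.1.** The function $f$ is continuously differentiable. Between $(x,y),(x',y')\in\mathcal U$, each partial gradient changes by at most $L(\|x-x'\|+\|y-y'\|)$.

The problem is **NC–C** if every $f(x,\cdot)$ is concave, and **C–C** if every $f(\cdot,y)$ is also convex. It is **NC–KŁ** with exponent $\theta\in(0,1)$ if, for some $\tau_y>0$ and all $(x,y)\in\mathcal U$,
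$$\tau_y\Big(\max_{\mathcal Y}f(x,\cdot)-f(x,y)\Big)^\theta\le\mathrm{dist}\big(0,-\nabla_yf(x,y)+N_{\mathcal Y}(y)\big).$$

### 2.1 Stationarity and polytope geometry

A pair is an *$\epsilon$-Frank–Wolfe stationary point* ($\epsilon$-FWSP) if both gaps
$$\mathcal G_{\mathcal X}=\max_{x'\in\mathcal X}\langle\nabla_xf,x-x'\rangle,\qquad \mathcal G_{\mathcal Y}=\max_{y'\in\mathcal Y}\langle\nabla_yf,y'-y\rangle$$
are at most $\epsilon$. The *condition number* is $D/\min\{\mathrm{PWidth}(A),\mathrm{PWidth}(B)\}$. We let $\kappa$ be an upper bound on it and put $w=D/\kappa$. We use two known facts.

**(W1)** If $x$ is a convex combination of atoms in $S\subseteq A$, then for every vector $R$ and every $x'\in\mathcal X$,
$$\mathrm{PWidth}(A)\,\langle R,x-x'\rangle\le\Big(\max_{a\in S}\langle R,a\rangle-\min_{a\in A}\langle R,a\rangle\Big)\|x-x'\|$$
(Lacoste-Julien & Jaggi, 2015, Theorem 3).

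**(W2)** $\mathrm{PWidth}(A)$ is the least distance between a nonempty proper face $F$ of $\mathcal X$ and $\mathrm{conv}(A\setminus F)$ (Peña & Rodríguez, 2019, Theorem 2).

## 3 Main Results

### 3.1 Algorithm

We study Algorithm 1 of the source paper. It keeps an iterate $u=(x,y)$, a convex decomposition of each block into atoms, and a center $c=(z,v)$ with $c^0=u^0$. Iteration $t$ is as follows.

1. Compute $R^t=\big(\nabla_xf+r_x(x-z),\ -\nabla_yf+r_y(y-v)+\delta(y-\bar y)\big)$ at $(u^t,c^t)$, where $\bar y\in\mathcal Y$ is a fixed anchor.
2. Let $s_-$ minimize $\langle R^t,\cdot\rangle$ over $A\times B$, and let $s_+$ maximize it over pairs of active atoms. Of the Frank–Wolfe direction $s_--u^t$ and the away direction $u^t-s_+$, choose the direction $d^t$ with the larger gap $g^t=\langle-R^t,d^t\rangle$.
3. Set $u^{t+1}=u^t+\gamma_td^t$ with $\gamma_t=\min\{\gamma_{\max},g^t/(4\bar C)\}$. For a Frank–Wolfe step, $\gamma_{\max}=1$. For an away step, it is the largest step that keeps all atomic weights nonnegative.
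4. If $\gamma_{\max}<g^t/(4\bar C)$, the step is *clipped* and $c^{t+1}=c^t$. Otherwise, $z^{t+1}=z^t+\beta_x(x^t-z^t)$ and $v^{t+1}=v^t+\beta_y(y^t-v^t)$.

When $r_x=r_y=r$, define the *damping* $M=4\bar C/(rD^2)$. The source paper takes
$$\bar C=\tfrac32r_x\,\mathrm{diam}(\mathcal X)^2+6r_y\,\mathrm{diam}(\mathcal Y)^2,\tag{2}$$
which gives $6\le M\le24$.

### 3.2 Cycling and Convergence Guarantees

A *bilinear game* has an objective that is affine in each variable separately.

**Theorem 3.1 (Cycling).** Let $L,r_x,r_y>0$, $\delta\ge0$ and $\beta_x,\beta_y\in[0,1]$. Put $\mu_x=r_x$ and $\mu_y=r_y+\delta$, and suppose $\bar C\ge\max\{\mu_x,\mu_y\}$. Let $N$ be an odd integer with
$$N^\alpha\ge\frac{720\,\bar C}{\min\{\mu_x,\mu_y\}},\qquad\text{where }\alpha=\frac2\pi\arctan\frac{L}{45\sqrt{\mu_x\mu_y}}.$$
There are simplices $\mathcal X,\mathcal Y\subset\mathbb R^N$ of diameter one and condition number at most $10N$, and an initial atomic decomposition, with the following property. For every anchor there is a bilinear game satisfying Assumption 2.1 on which $(u^t)_{t\ge1}$ has period $N$ and
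$$\mathcal G_{\mathcal X}(x^t,y^t)\ge\frac{\bar C}{2000N}\qquad\text{for all }t\ge0.$$

**Theorem 3.2 (Convergence).** There are absolute constants $C_0,c_0>0$ with the following property. Suppose Assumption 2.1 holds, $r_x=r_y=r$, $M\ge6$, and
$$r\ge C_0L\Big(1+\frac{\log\kappa}{\log M}\Big).\tag{3}$$
Let $\beta_y=c_0/(M\kappa^2)$, $0<\epsilon\le LD^2$ and $\Delta=LD^2+D\max_{\mathcal U}\|\nabla f\|$. From any initial decomposition with $m_0$ atoms, one of the first $m_0+T$ iterates is an $\epsilon$-FWSP, with $T$ as follows.

(i) (NC–C) For $\delta=\epsilon/(2D^2)$ and $\beta_x=\beta_y\delta/(128r)$, we have $T\lesssim M\kappa^2r^2D^4\Delta\,\epsilon^{-3}$.

(ii) (C–C) For the same parameters, $T\lesssim M\kappa^2(r^2D^4\epsilon^{-2}+\Delta\epsilon^{-1})$.

(iii) (NC–KŁ) For $\delta=0$ and a suitable $\beta_x=\Theta(\epsilon^{\max\{0,4\theta-2\}})$, we have $T=O(\epsilon^{-\max\{2,4\theta\}})$. These constants depend on the problem, $r$ and $M$.

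Exchanging the players, as in Appendix J of the source paper, gives the primal-side versions of (i) and (iii). The next result shows that the logarithmic term in (3) has the right order.

**Corollary 3.3 (Sharpness).** There is an absolute constant $c_1>0$ with the following property. Let $r_x,r_y\ge L$, and consider sets of diameter one. Suppose that either

(a) $r_x=r_y\le c_1L\log\kappa/\log M$ with $M\ge6$, or

(b) $\bar C$ is given by (2) and $\max\{r_x,r_y\}\le c_1L\log\kappa$.

Then for all $\delta\in[0,L]$ and $\beta_x,\beta_y\in[0,1]$, there are a bilinear game satisfying Assumption 2.1 with condition number at most $\kappa$, and an initial decomposition, such that no iterate is an $L/(100\kappa)$-FWSP.

## 4 Analysis

### 4.1 The Periodic Orbit

Index the coordinates of $\mathbb R^N$ by $\mathbb Z_N$, and let $|m|$ be the cyclic distance from $m$ to $0$. Let $\mathsf S e_j=e_{j+1}$ be the shift. Take principal powers of $I-\mathsf S$ on $\mathbf 1^\perp$, extended by zero on $\mathbf 1$. Write
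$$(I-\mathsf S)^{-\alpha}=Q+J,$$
with $Q$ symmetric and $J$ skew-symmetric. These real circulant matrices commute. The matrix $Q$ will be the Gram matrix of the atoms, and $J$ will describe the coupling.

Define the sawtooth $\vartheta_m=(N+1-2m)/(2N)$ for $1\le m\le N$. It satisfies $(I-\mathsf S)\vartheta=e_1-\mathbf 1/N$.

**Lemma 4.1 (Score profile).** Let $\alpha\in(0,1)$, and let $N$ be odd with $N^\alpha\ge200$. There is $H\in[N^\alpha/40,N]$ such that the following hold.

(i) $Q\succeq\frac12I$ on $\mathbf 1^\perp$ and $Q_{00}\le1$. The matrix $K=Q^{-1}J$, extended by zero on $\mathbf 1$, is skew-symmetric with $\|K\|\le\tan(\alpha\pi/2)$.

(ii) $\|J\vartheta\|_\infty\le H$ and $(J\vartheta)_0\le-0.4H$.

(iii) Let $E=\sum_{j\in\mathbb Z_N}\nu_j\mathsf S^j$ be a convex combination with $\nu_0\le1/N$. Then $\psi=45J\vartheta+(I-E)Q\vartheta$ satisfies
$$\|\psi\|_\infty\le46H,\quad \psi_0\le-17H,\quad \psi_m-\psi_0\ge\frac{H|m|}{3N},\quad \max_m\psi_m+\psi_0\le-H.$$

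Up to scaling and a small error, $\psi$ lists the linearized objective at the atoms. Its third property makes the oracle return the next atom of the cycle. Its fourth makes the Frank–Wolfe direction beat the away direction. The matrix $E$ describes the lag of the proximal center. Appendices A and B give the proofs.

### 4.2 Convergence Above the Threshold

Let $r_x=r_y=r$ and $h_t=g^t/r$. Then $\gamma_t\le h_t/(MD^2)$, with equality at non-clipped steps. The following estimate replaces the one-step argument that required (1).

**Proposition 4.2 (Total progress).** Suppose Assumption 2.1 and (3) hold, $M\ge6$ and $\delta\in[0,L]$. For all $t_0<t_1$,
$$\sum_{t_0\le t<t_1}\gamma_th_t\ \lesssim\ \min\Big\{h_{t_0},\frac{h_{t_0}^2}{w^2}\Big\}+M\kappa^2\sum_{t_0\le t<t_1}\|c^{t+1}-c^t\|^2.$$

With fixed centers, this implies that the best gap halves every $O(M\kappa^2)$ non-clipped steps.

To treat moving centers, put $f_\delta=f-\frac\delta2\|y-\bar y\|^2$ and $\Phi(x)=\max_{\mathcal Y}f_\delta(x,\cdot)$. Define
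$$q(z)=\min_{x\in\mathcal X}\Big\{\Phi(x)+\frac r2\|x-z\|^2\Big\},$$
$$p(c)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big\{f_\delta(x,y)+\frac r2\|x-z\|^2-\frac r2\|y-v\|^2\Big\}.$$
Since $q\ge p$ and $q\ge\min\Phi$, the function $\Psi=(2q-p-\min\Phi)/r$ is nonnegative. Let $\mathcal D_t=\beta_x\|x^t-z^t\|^2+\beta_y\|y^t-v^t\|^2$.

**Proposition 4.3 (Outer descent).** In the settings of Theorem 3.2, every non-clipped step satisfies
$$\Psi(c^{t+1})-\Psi(c^t)\le-\tfrac14\mathcal D_t+48c_0\gamma_th_t+\chi.$$
Here $\chi=O(\beta_x^{2\theta/(2\theta-1)})$ in the KŁ case with $\theta>1/2$, and $\chi=0$ otherwise.

For small $c_0$, each proposition absorbs the error term of the other. Appendices C and D give the proofs and derive the rates.

## 5 Conclusion

With the source paper's stepsize, proximal weights of order $L\log\kappa$ are sufficient, and they are necessary for convergence from all initial decompositions. Weights of order $L$ also suffice if the stepsize is reduced by a power of $\kappa$, and some such power is necessary.

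The constants are not optimized. For $r\ge L$ the counterexamples have enormous dimension, so they do not predict failure on small instances. I have not shown that these cycles can be reached from a single vertex.

## A Proof of Lemma 4.1

**Spectrum.** On $\mathbf 1^\perp$, the eigenvalues of $I-\mathsf S$ are
$$1-e^{-i\omega_j}=2\cos(\phi_j)e^{i\phi_j},\qquad \omega_j=\frac{2\pi j}N,\quad\phi_j=\frac{\pi-\omega_j}2,\quad 0<j<N.$$
Hence $K$ has eigenvalues $-i\tan(\alpha\phi_j)$. The eigenvalues of $Q$ are $(2\cos\phi_j)^{-\alpha}\cos(\alpha\phi_j)\ge2^{-\alpha}$, by log-concavity of the cosine.

For $0<\lambda<1$, we have $(I-\lambda\mathsf S)^{-\alpha}=\sum_{k\ge0}d_k\mathsf S^k$ with $1=d_0\ge d_1\ge\cdots>0$. After projection onto $\mathbf 1^\perp$, its diagonal entry is $\sum_jd_{jN}-\frac1N\sum_kd_k$. This is at most one, because for $j\ge1$ the term $d_{jN}$ is at most the average of the $N$ terms ending with it. Letting $\lambda\uparrow1$ proves (i).

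**Concavity.** Put $P=(Q+J)\vartheta$ and $b(m)=P_m-P_0$. Then
$$P_{m+1}-2P_m+P_{m-1}=\big((I-\mathsf S)^{1-\alpha}e_0\big)_m<0\qquad(m\ne0),$$
since all nonconstant Taylor coefficients of $(1-\zeta)^{1-\alpha}$ are negative and summable. Thus $b$ is concave on $\{0,\dots,N\}$ and vanishes at both ends.

Consequently $b$ is nonnegative and subadditive on $\mathbb Z_N$. For $j+m\le N$, subadditivity follows from concavity. For $j+m>N$, apply that case to $b(N-\cdot)$.

Set $H=\max b$. Since $b(1)=Q_{00}\le1$, we have $H\le N$. Since $P$ has mean zero, $\|P\|_\infty\le H$. Its first Fourier coefficient gives $NH\ge(N/2\pi)^{1+\alpha}$, so $H\ge N^\alpha/40\ge5$.

The reflection $m\mapsto1-m$ negates $\vartheta$ and transposes circulant matrices. Writing $Y=J\vartheta$, we obtain
$$Y_m=\tfrac12(P_m+P_{1-m}),\qquad(Q\vartheta)_m=\tfrac12(P_m-P_{1-m}).$$
Concavity gives $\mathrm{mean}(b)\ge H/2$. Therefore $-Y_0=\mathrm{mean}(b)-b(1)/2\ge0.4H$, which proves (ii). Subadditivity gives
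$$(Q\vartheta)_{j+m}-(Q\vartheta)_j\le b(m)\qquad\text{for all }j,m.\tag{4}$$
In particular $\|(I-E)Q\vartheta\|_\infty\le H$, and the first two claims of (iii) follow.

**The minimum.** We have
$$\psi_m-\psi_0=44(Y_m-Y_0)+\sum_j\nu_j\big[b(m)-(Q\vartheta)_{m-j}+(Q\vartheta)_{-j}\big],$$
and each bracket is nonnegative by (4). On $\{1,\dots,N\}$, the sequence $Y$ is concave and symmetric, with $Y_1=Y_N=Y_0$. Its maximum is nonnegative and lies at $(N+1)/2$. Hence $Y_m-Y_0\ge0.4H|m|/N$ for $2\le m\le N-1$.

For $m=1$, the bracket equals $Q_{00}-Q_{0j}$, which is at least $1/2$ for $j\ne0$ by (i). Thus $\psi_1-\psi_0\ge1/3\ge H/(3N)$.

**The maximum.** The Fourier expansion of $Y$ is
$$Y_m=-\frac2N\sum_{j=1}^{(N-1)/2}y_j\cos\big(\omega_j(m-\tfrac12)\big),\qquad y_j=\frac{\sin(\alpha\phi_j)}{(2\sin(\omega_j/2))^{1+\alpha}}.$$
The coefficients $y_j$ are positive and decreasing. At $m=(N+1)/2$ the sum alternates, so $\max Y\le2y_1/N$. Concavity of the sine gives $y_2/y_1\ge(N-4)/(4(N-2))$. Since $N\ge200$,
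$$-Y_0\ge\frac2N(y_1+y_2)\cos\frac{2\pi}N\ge\frac65\cdot\frac{2y_1}N.$$
Therefore $\max Y+Y_0\le Y_0/6\le-H/15$, and $\max\psi+\psi_0\le-3H+2H=-H$. ∎

## B Proofs of Theorem 3.1 and Corollary 3.3

**Periodic weights.** For $\beta\in(0,1]$, let $E_\beta=\sum_{k\ge1}\beta(1-\beta)^{k-1}\mathsf S^k$, and let $E_0=\mathbf 1\mathbf 1^\top/N$. Each is a convex combination of shifts with weight at most $1/N$ on the identity. Also,
$$(I-\mathsf S)E_\beta=\beta\mathsf S(I-E_\beta).\tag{5}$$
Set $\gamma=1/(1000N)$ and $\lambda=E_\gamma e_0$. For $i\in\{x,y\}$, set $\zeta_i=E_{\beta_i}\lambda$. Identity (5) gives
$$\mathsf S^{-1}\lambda=(1-\gamma)\lambda+\gamma e_0,\qquad \mathsf S^{-1}\zeta_i=(1-\beta_i)\zeta_i+\beta_i\lambda.\tag{6}$$
It also gives
$$\lambda-\mathbf 1/N=\gamma(I-E_\gamma)\vartheta,\qquad\text{so}\quad\|\lambda-\mathbf 1/N\|_1\le10^{-3}.\tag{7}$$

Let $\psi^x$ and $\psi^y$ be the profiles of Lemma 4.1 for $E=E_{\beta_x}$ and $E=(r_yE_{\beta_y}+\delta E_0)/\mu_y$, respectively. Put $\tilde\psi^i=(I-E_\gamma)\psi^i$.

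By (5), consecutive entries of $E_\gamma\psi^i$ differ by at most $92\gamma H<H/(3N)$. Hence $\tilde\psi^i$ has its unique minimum at $0$. The profiles have mean zero, so (7) bounds both $\|E_\gamma\psi^i\|_\infty$ and $|\langle\lambda,\tilde\psi^i\rangle|$ by $0.05H$. Consequently
$$\Gamma_i:=\langle\lambda,\tilde\psi^i\rangle-\tilde\psi^i_0\ >\ \max_m\tilde\psi^i_m-\langle\lambda,\tilde\psi^i\rangle,\tag{8}$$
and $\Gamma:=\Gamma_x+\Gamma_y\in[33H,93H]$.

**The instance.** Let $s^2=4\bar C/\Gamma$ and $\sigma_i=s/\sqrt{\mu_i}$. The bounds on $H$ and the hypotheses give $1/(24N)\le\sigma_i^2\le1/144$.

Put $e=\mathbf 1/\sqrt N$. Simplex $i$ has base vertices and apex
$$a^i_m=\sigma_iQ^{1/2}e_m\quad(m\in\mathbb Z_N),\qquad a^i_*=\sigma_iQ^{1/2}(3\zeta_i-2\lambda)+k_ie.$$
The projection of the apex onto $\mathbf 1^\perp$ lies within $6\sigma_i\le1/2$ of every base vertex. We can therefore choose $k_i\in[\sqrt3/2,1]$ to make the diameter one. For a sufficiently large $\Lambda$, define
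$$f(x,y)=45\sqrt{\mu_x\mu_y}\,\langle x,Ky\rangle+\Lambda\langle e,x-y\rangle-\delta\langle\bar y,y\rangle.$$
Assumption 2.1 holds by Lemma 4.1(i). The last term cancels the anchor in $R^t$.

**The first step.** In both blocks, start with weight $1/3$ on the apex and weights $2\lambda/3$ on the base. As $\Lambda\to\infty$, the Frank–Wolfe gap is $\Lambda(k_x+k_y)/3+O(1)$ and the away gap is $2\Lambda(k_x+k_y)/3+O(1)$. The gap $\mathcal G_{\mathcal X}$ also tends to infinity.

The method thus takes a clipped away step of size $1/2$, which removes both apexes. Afterwards the atomic weights are $\lambda$. The centers have not moved, and their projections onto $\mathbf 1^\perp$ are $\sigma_iQ^{1/2}\zeta_i$. For large $\Lambda$, the oracle never returns an apex.

**The cycle.** In this state, (7) and $K^\top=-K$ give
$$\langle R_i,a^i_m\rangle=s^2\big(45J\lambda+(I-E)Q\lambda\big)_m=s^2\gamma\,\tilde\psi^i_m,$$
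where $R_i$ and $E$ belong to block $i$. Both oracles return index $0$. By (8), the Frank–Wolfe direction is chosen. Its stepsize is $s^2\gamma\Gamma/(4\bar C)=\gamma$, so it is not clipped.

By (6), the new weights and projected centers are the old ones shifted by $\mathsf S^{-1}$. All matrices involved are circulant, so the same computation repeats forever.

On this orbit, $\lambda^\top J\lambda=0$. Lemma 4.1(ii) and (7) then give
$$\mathcal G_{\mathcal X}\ge-45s^2(J\lambda)_0\ge45s^2\gamma\cdot0.399H\ge\gamma\bar C/2.$$

**The width.** By (W2), it suffices to bound $\|\sum_mn_ma^i_m+n_*a^i_*\|$ from below when the coefficients have sum zero and $\ell_1$-norm two.

If $|n_*|\ge1/(10\sqrt N)$, the component along $e$ has length at least $1/(7N)$. Otherwise, the projection of $(n_m)$ onto $\mathbf 1^\perp$ has $\ell_1$-norm at least $2-2|n_*|\ge1.8$. The component in $\mathbf 1^\perp$ then has length at least
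$$\sigma_i\Big(\frac{1.8}{\sqrt{2N}}-\frac{5}{10\sqrt N}\Big)\ge\frac1{7N}.$$
Since $D=\sqrt2$, the condition number is at most $10N$. ∎

**Proof of Corollary 3.3.** Take the least admissible $N$. In both cases, $\bar C\ge\max\{\mu_x,\mu_y,3L\}$ and $1/\alpha\lesssim\sqrt{\mu_x\mu_y}/L$.

In case (a), $\bar C/\min_i\mu_i=M/2$, so $\log(10N)\lesssim(r/L)\log M$.

In case (b), put $\nu=\min_i\mu_i/\max_i\mu_i$. Then $\bar C/\min_i\mu_i\le7.5/\nu$, so
$$\log(10N)\lesssim\frac{\max_i\mu_i}{L}\sqrt\nu\,\log\frac{5400}\nu\lesssim\frac{\max\{r_x,r_y\}}L.$$
For small $c_1$, both cases give $10N\le\kappa$. The gap is then at least $3L/(200\kappa)$. ∎

## C Proof of Proposition 4.2

We first bound the progress of a sequence of steps against a frozen gradient. It matters that the leading constant is exactly one.

**Lemma C.1.** Suppose that the Frank–Wolfe and away gaps of $u$ for a fixed vector $R$ are at most $g$. If feasible joint Frank–Wolfe and away steps of total size $\tau$ lead from $u$ to $u'$, then $\langle R,u-u'\rangle\le g\tau(1+\tau)$.

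*Proof.* For $\tau\ge1$, use the Frank–Wolfe gap. Otherwise, unroll the updates. The final weights in each block are a multiple of the initial weights plus $n^+-n^-$, where $n^+\ge0$ collects the Frank–Wolfe steps and $n^-\ge0$ the away steps.

The masses $m_\pm$ of $n^\pm$ are the same in both blocks. A step of size $\gamma$ multiplies $1+m_++m_-$ by at most $1+\gamma$. Hence $m_++m_-\le e^\tau-1\le\tau(1+\tau)$.

In the primal block,
$$\langle R_x,x-x'\rangle=\sum_a(n^+_a-n^-_a)\langle R_x,x-a\rangle.$$
Each term is at most $n_a^+g_{\mathrm{FW},x}+n_a^-g_{\mathrm A,x}$. For an initially active atom, this follows from the definitions of the block gaps. For any other atom, it follows from $n^+_a\ge n^-_a$. Summing over both blocks gives the bound $m_+g_{\mathrm{FW}}+m_-g_{\mathrm A}$. ∎

**Notation.** Relabel $t_0=0$. The map $V=(\nabla_xf_\delta,-\nabla_yf_\delta)$ is $3L$-Lipschitz. Put $\rho=3L/r$ and $\eta=3/C_0\le1/24$. Condition (3) becomes
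$$\rho\log(M\kappa)\le\eta\log M,\tag{9}$$
which implies $\rho\le\eta$. Hidden constants below do not depend on $\eta$. Define
$$W=\sum_t\gamma_th_t,\quad Z=\sum_t\|c^{t+1}-c^t\|^2,\quad\varphi(h)=\min\{1,h/w^2\},\quad m=h_0\varphi(h_0).$$

**Step 1: a continuous clock.** Give step $t$ the duration $\gamma_t/\varphi(h_t)$, or $\ell_0:=1/(M\kappa^2)$ if $h_t=0$. Every non-clipped step lasts at least $\ell_0$. Interpolate $u$ and $c$ linearly on the resulting interval $[0,s_1]$, and keep them constant outside it. Write $h(s)=h_t$ during step $t$ and $h(s)=h_0$ for $s<0$. Then
$$\int_0^{s_1}h\varphi(h)=W,\qquad\|\dot u\|_{L^2}^2\le\kappa^2W,\qquad\|\dot c\|_{L^2}^2\le Z/\ell_0.\tag{10}$$

Put $\xi=c-V(u)/r$ and $G=u-\xi$. Let $\bar G=R^t/r$ during step $t$, and $\bar G=R^0/r$ for $s<0$. During step $t$,
$$\|G-\bar G\|\le\varepsilon_t:=(1+\rho)D\gamma_t+\|c^{t+1}-c^t\|.$$
Since $D^2\gamma_t^2\le\gamma_th_t/M$, the sum $\mathcal E=\sum_t\varepsilon_t^2$ satisfies $3\mathcal E\le4W/M+27Z$.

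**Step 2: an inequality at each window length.** Write $\Delta_\ell u(s)=u(s+\ell)-u(s)$. With outer integrals over $\mathbb R$, define
$$a(\ell)=\frac1\ell\int\|\Delta_\ell u\|^2,\qquad \mathcal B(\ell)=\frac1\ell\int\langle-\bar G,\Delta_\ell u\rangle,$$
$$\mathcal A(\ell)=\frac1\ell\int\!\!\int_s^{s+\ell}\langle\xi(s')-\xi(s),\dot u(s')\rangle\,ds'\,ds.$$
Only $s\in[-\ell,s_1]$ contributes. Expanding $G(s')$ around $G(s)$ in each window and averaging gives
$$\int\langle G,\dot u\rangle=\frac1\ell\int\langle G,\Delta_\ell u\rangle+\tfrac12a(\ell)-\mathcal A(\ell).$$
The left side is at most $-W+\mathcal E$.

Call a time $s$ in step $t$ *crossing* if $s+\ell$ lies beyond that step. Each step contains crossing times of measure at most $\ell$. Now replace $G$ by $\bar G$ on the right side. At non-crossing times, $\|\Delta_\ell u\|\le D\ell\varphi(h_t)$, so the total cost is at most $\mathcal E$. At crossing times, use $\varepsilon_t\|\Delta_\ell u\|\le\varepsilon_t^2+\frac14\|\Delta_\ell u\|^2$, at a total cost of at most $\mathcal E+a(\ell)/4$. Hence
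$$W+\tfrac14a(\ell)\le\mathcal A(\ell)+\mathcal B(\ell)+4W/M+27Z.\tag{11}$$

**Step 3: the longest window.** During step $t$, only a minimizer of $\langle R^t,\cdot\rangle$ can become active, and $\langle R^t,u\rangle$ does not increase. The Frank–Wolfe gap and (W1) therefore give
$$\langle-\bar G,\Delta_\ell u\rangle\le\min\{h,\ 2h\|\Delta_\ell u\|/w\}\le4h\varphi(h)+\tfrac14\|\Delta_\ell u\|^2.$$
Thus $\mathcal B(\ell)\le4W/\ell+4m+a(\ell)/4$. Taking $\ell=32$ in (11) and using $M\ge6$ yields
$$W/5\le\mathcal A(32)+4m+27Z.\tag{12}$$

**Step 4: shorter windows.** Let $\tau(s)\le\ell$ be the integral of $\varphi(h)$ over $[s,s+\ell]\cap[0,s_1]$. This is the total stepsize in the window. There are three cases.

- At a non-crossing time, $\langle-\bar G,\Delta_\ell u\rangle=h_t\tau$.
- At a crossing time, split the window at $u^{t+1}$. The gaps of $u^{t+1}$ for $R^t/r$ are at most $(1+\gamma_t)h_t$. Lemma C.1 gives the bound $(1+\ell)(1+\gamma_t)h_t\tau$.
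- For $s<0$, Lemma C.1 gives the bound $(1+\ell)h_0\tau$.

It follows that
$$\mathcal B(\ell)\le(1+\ell)\Big(\frac1\ell\int h\tau+\ell W\Big).$$
Let $F(h)=\int_0^h\varphi$. Convexity gives $h\varphi(h')\le F(h)+[h'\varphi(h')-F(h')]$, and both summands are nonnegative. Integrate this inequality with $h=h(s)$ and $h'=h(s')$ over the windows. We get $\frac1\ell\int h\tau\le W+\ell F(h_0)\le W+\ell m$.

The leading term $W$ now cancels in (11). For $\ell\le32$ and an absolute constant $C$,
$$a(\ell)\le4\mathcal A(\ell)+C\big(W/M+Z+\ell(W+m)\big).\tag{13}$$

**Step 5: doubling the window.** Splitting a window in half gives
$$\mathcal A(2\ell)=\mathcal A(\ell)+\frac1{2\ell}\int\langle\Delta_\ell\xi(s),\Delta_\ell u(s+\ell)\rangle\,ds.$$
We have $\|\Delta_\ell\xi\|_{L^2}\le\rho\|\Delta_\ell u\|_{L^2}+\ell\|\dot c\|_{L^2}$. The Cauchy–Schwarz and Young inequalities yield
$$\mathcal A(2\ell)\le\mathcal A(\ell)+(\rho+\eta\sqrt\ell)\,a(\ell)+\frac{\sqrt\ell\,Z}{\eta\ell_0}.\tag{14}$$
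Start at the power of two $\ell_1\in(\ell_0/2,\ell_0]$. By (10),
$$\mathcal A(\ell_1)\le\ell_0\|\dot\xi\|_{L^2}\|\dot u\|_{L^2}\le2\eta W/M+Z/\eta.$$

Substitute (13) into (14) and iterate up to length $32$. There are $O(\log(M\kappa))$ doublings, and each multiplies the current bound by $1+4\rho+4\eta\sqrt\ell$. A term introduced at length $\ell$ is therefore amplified by $O((32/\ell)^{6\rho})$. This factor is $O(\ell^{-1/4})$, and by (9) it is also $O(\sqrt M)$.

Use the first bound for the terms carrying a factor $\sqrt\ell$ or $\ell$. They form geometric series with total $O(\eta(W+m)+Z/(\eta\ell_0))$.

Use the second bound for the initial term and for the terms $\rho(W/M+Z)$. By (9), their total is $O\big(\sqrt M\log M\,(\eta W/M+Z/\eta)\big)$. Altogether,
$$\mathcal A(32)\lesssim\eta(W+m)+M\kappa^2Z/\eta.$$
Fix $\eta$ small enough that the multiple of $W$ is absorbed in (12). This fixes $C_0$ and gives $W\lesssim m+M\kappa^2Z$. ∎

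## D Proofs of Proposition 4.3 and Theorem 3.2

**Proof of Proposition 4.3.** Drop the index $t$. Let $\hat u=(\hat x,\hat y)$ be the saddle point defining $p(c)$, and let $x^\circ$ be the minimizer defining $q(z)$. Strong monotonicity and (W1) give
$$(1-\rho)\|u-\hat u\|^2\le\langle R/r,u-\hat u\rangle\le2h\|u-\hat u\|/w,\qquad\text{so}\quad\|u-\hat u\|\le4h/w.\tag{15}$$

The identity $\hat u=\mathrm{proj}_{\mathcal U}(c-V(\hat u)/r)$ shows that $\hat u$ is $2$-Lipschitz in $c$. By Danskin's theorem, $\nabla p=r(z-\hat x,\hat y-v)$, which is therefore $3r$-Lipschitz. Bound $q(z^+)$ by evaluating its objective at $x^\circ$. This gives
$$\Psi(c^+)-\Psi(c)\le\langle z-\hat x+2(\hat x-x^\circ),z^+-z\rangle-\langle\hat y-v,v^+-v\rangle+\tfrac52\|c^+-c\|^2.$$
We may assume $\beta_x\le\beta_y\le1/10$. Substituting the updates and applying Young's inequality gives
$$\Psi(c^+)-\Psi(c)\le-\tfrac12\mathcal D+2\beta_y\|u-\hat u\|^2+8\beta_x\|\hat x-x^\circ\|^2.\tag{16}$$

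Since $\hat x$ minimizes $f_\delta(\cdot,\hat y)+\frac r2\|\cdot-z\|^2$, we have $q(z)\ge f_\delta(\hat u)+\frac r2\|\hat x-z\|^2$. Strong convexity then gives
$$\tfrac r4\|\hat x-x^\circ\|^2\le\Phi(\hat x)-f_\delta(\hat u).$$
The dual residual of $f_\delta$ at $\hat u$ is at most $r\|\hat y-v\|$. So the right side is at most $r^2\|\hat y-v\|^2/(2\delta)$ in the concave case, and at most $(r\|\hat y-v\|/\tau_y)^{1/\theta}$ in the KŁ case. In every case,
$$8\beta_x\|\hat x-x^\circ\|^2\le\tfrac18\beta_y\|\hat y-v\|^2+\chi.$$
In the concave case, this is the choice of $\beta_x$. For $\theta\le1/2$, use $\|\hat y-v\|\le D$ and a small constant $\beta_x$. For $\theta>1/2$, use Young's inequality.

Finally, insert $\|\hat y-v\|^2\le2\|y-v\|^2+2\|u-\hat u\|^2$ into (16). By (15), $3\beta_y\|u-\hat u\|^2\le48c_0\gamma h$, which proves the claim. ∎

**Proof of Theorem 3.2.** Consider a run of steps that starts at $t_0$ and contains $n\ge1$ non-clipped steps. Let $W$ be the sum of $\gamma_th_t$ over the run, and let $\mathcal D$ be the sum of $\mathcal D_t$ over its non-clipped steps. Propositions 4.2 and 4.3 give
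$$W\lesssim h_{t_0}+c_0\mathcal D,\qquad\mathcal D\lesssim\Psi(c^{t_0})+c_0W+\chi n.$$
For small $c_0$, it follows that
$$W+\mathcal D\lesssim\Psi(c^{t_0})+h_{t_0}+\chi n.\tag{17}$$

Put $\mathcal R_t=\kappa h_t+D\|u^t-c^t\|$. The definition of $R^t$ gives $\mathcal G_{\mathcal X}+\mathcal G_{\mathcal Y}\le r\mathcal R_t+\delta D^2$. At non-clipped steps, $\mathcal R_t^2\lesssim D^2(\gamma_th_t+\mathcal D_t)/\beta_x$. Hence some step of the run satisfies
$$\mathcal R_t^2\lesssim\frac{D^2}{\beta_x}\Big(\frac{\Psi(c^{t_0})+h_{t_0}}n+\chi\Big).\tag{18}$$
Initially $\Psi(c^0)+h_0\le3\Delta/r$. Indeed, $c^0=u^0$, and the values $q$, $p$ and $\min\Phi$ lie in the range of $f_\delta$ on $\mathcal U$.

*Clipped steps.* We count as in Gidel et al. (2017) and the source paper. A clipped Frank–Wolfe step contributes more than $D^2$ to $W$. A clipped away step deletes an atom, and a Frank–Wolfe step adds at most two. By (17), the first $n$ non-clipped steps occur within
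$$m_0+O\big(n+(\Delta/r+\chi n)/D^2\big)$$
iterations. It remains to bound $n$.

*(i)* Here $\chi=0$ and $1/\beta_x\asymp M\kappa^2rD^2/\epsilon$. By (18), $n=O(rD^2\Delta/(\beta_x\epsilon^2))$ steps suffice to reach $r\mathcal R_t\le\epsilon/2$.

*(ii)* Convexity, concavity and the optimality conditions for $\hat u$ give
$$\Phi(\hat x)\le f_\delta(\hat u)+rD\|\hat y-v\|,\qquad\min\Phi\ge f_\delta(\hat u)-rD\|\hat x-z\|.$$
Also $q\le\Phi(\hat x)+\frac r2\|\hat x-z\|^2$ and $p\ge f_\delta(\hat u)-\frac r2\|\hat y-v\|^2$. Together with (15), these give $\Psi(c^t)\lesssim D\|\hat u-c^t\|\lesssim\mathcal R_t$.

By (18), we reach $\mathcal R_t\le D^2$ within $O((1+\Delta/(rD^2))/\beta_x)$ non-clipped steps. Whenever $\mathcal R_{t_0}\le a\le D^2$, applying (18) from $t_0$ gives $\mathcal R_t\le a/2$ within $O(D^2/(\beta_xa))$ more. Summing this geometric series down to $a\asymp\epsilon/r$ proves (ii).

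*(iii)* For $\theta\le1/2$, we have $\chi=0$ and constant $\beta_x$, so $n=O(\epsilon^{-2})$ suffices. For $\theta>1/2$, take $\beta_x$ to be a sufficiently small multiple of $\epsilon^{4\theta-2}$. Then $\chi/\beta_x$ is a small multiple of $\epsilon^2$, and (18) shows that $n=O(\epsilon^{-4\theta})$ suffices. ∎
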